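# Convergence of the Deep Galerkin Method: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Sirignano and Spiliopoulos on the Deep Galerkin Method states that neural networks with vanishing $L^2$ loss converge to the solution of a quasilinear parabolic PDE. We show that the theorem is false as printed. Its hypotheses do not imply uniqueness, and even when the solution is unique and smooth, a boundary error that vanishes in $L^2$ can prevent convergence. We give a short, self-contained proof of a corrected theorem, which covers the full original class of coefficients. The proof works directly with the networks and rests on one weighted energy inequality. For semilinear equations with compatible initial data, we recover every conclusion of the original theorem.

## 1. Residual minimization and quasilinear PDEs

The Deep Galerkin Method (DGM) [18] trains a neural network by penalizing its failure to satisfy a PDE. The penalty can be observed during training, but the distance to the solution cannot. It is therefore important to know whether a small penalty forces a small error.

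Let $\Omega\subset\mathbb R^d$, $\Omega_T=(0,T]\times\Omega$ and $\partial\Omega_T=(0,T]\times\partial\Omega$. Write $\alpha[f]=\alpha(t,x,f,\nabla f)$ and $\gamma[f]=\gamma(t,x,f,\nabla f)$. The problem is

$$
\mathcal G[u]:=\partial_tu-\operatorname{div}\alpha[u]+\gamma[u]=0\ \text{ in }\Omega_T,\qquad u(0,\cdot)=u_0,\qquad u=0\ \text{ on }\partial\Omega_T, \tag{1.1}
$$

and the loss is

$$
J(f)=\|\mathcal G[f]\|^2_{L^2(\Omega_T)}+\|f\|^2_{L^2(\partial\Omega_T)}+\|f(0,\cdot)-u_0\|^2_{L^2(\Omega)} .
$$

Section 1.1 summarizes the results and Section 1.2 discusses earlier work. Section 2 states the convergence theorem, Section 3 states the counterexamples, and Section 4 concludes. The proofs are in Appendices A and B.

### 1.1 Convergence of Neural Networks with Vanishing Loss

Theorem 7.3 of [18] concerns a sequence with $J(f^n)\to0$, under hypotheses restated in Condition 2.1 below. It makes three assertions.

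- **(a)** Problem (1.1) has exactly one solution $u$ that is Hölder continuous on $\bar\Omega_T$, lies in $L^2(0,T;H^1_0(\Omega))$, and has $\partial_tu,\nabla^2u\in L^2_{\rm loc}$.
- **(b)** $f^n\to u$ in $L^\rho(\Omega_T)$ for all $\rho<2$.
- **(c)** The convergence is uniform if $(f^n)$ is uniformly bounded and equicontinuous.

In (a) we read the interior Sobolev space of [18] without its zero boundary values, which would force $u=0$.

No proof of this statement is possible, because each of the three assertions has a counterexample (Section 3). We prove the following instead.

- Under the original hypotheses alone, $(f^n)$ is relatively compact in $L^\rho$, and its limit points satisfy the equation and the initial condition.
- Assertion (c) holds whenever the weak solution is unique.
- Assertion (b) holds if, in addition, the boundary error tends to zero uniformly.
- All of (a), (b) and (c) hold if $\alpha=A(t,x)p$ and $u_0$ vanishes on $\partial\Omega$.

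The counterexamples show that none of these added hypotheses can simply be dropped. For nonlinear $\alpha$ we obtain a bounded weak solution, and we do not claim the further regularity listed in (a).

The argument in [18] first replaces each network by the solution $\hat f^n$ of an auxiliary PDE with zero boundary values. It then imports an a priori estimate [14], a compactness theorem [17] and a theorem on almost everywhere convergence of gradients [2]. Finally it asserts that $f^n-\hat f^n\to0$, and this is the step that fails.

Our proof needs neither the auxiliary PDE nor those three results. Networks are classically differentiable, so we can multiply their equations by the networks, their truncations and their differences, and integrate by parts. Beyond basic integration theory and weak compactness, the convergence proof uses only the Gagliardo–Nirenberg and Gronwall inequalities and the Rellich and Arzelà–Ascoli theorems.

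### 1.2 Relevant Literature

The closest work is [18] itself, and we know of no other proof at its level of generality. Its theorem is invoked in [1], and its method is adapted to the Stokes equations in [9].

For linear PDEs, [16] and [13] bound the error by a loss with an $L^2$ boundary penalty. Energy estimates around a classical solution are used in [12]. For first-order Hamilton–Jacobi–Bellman equations, [4] obtains uniform convergence by changing to an $L^\infty$ loss. The recent paper [19] treats the separate question of training, for semilinear elliptic equations. It assumes uniqueness and builds the boundary condition into the network.

Our tools are classical. The truncations are Stampacchia's [20]. The passage from monotonicity to convergence of gradients goes back to Leray and Lions [8]. The mollification step is a familiar way to prove compactness results such as those in [17]. Weights depending on the distance to the boundary are standard for linear problems with $L^2$ boundary data [3].

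The first counterexample uses a singular solution of Serrin's type [15], which we turn into a solution of an autonomous equation through Minty's parametrization of monotone maps [11]. Singular solutions play a similar role in the study of $p$-harmonic measure [10].

## 2. Neural Network Convergence Theorem

The following are the hypotheses of [18, Theorem 7.3].

**Condition 2.1.**

- $|\alpha(t,x,u,p)|\le\mu(\kappa(t,x)+|p|)$ and $|\gamma(t,x,u,p)|\le\lambda(t,x)|p|$. Here $\mu>0$, and $\kappa\in L^2(\Omega_T)$ and $\lambda\in L^{d+2+\eta}(\Omega_T)$ are positive, with $\eta>0$.
- $\alpha(t,x,u,p)\cdot p\ge\nu|p|^2$ with $\nu>0$, and $(\alpha(t,x,u,p)-\alpha(t,x,u,p'))\cdot(p-p')>0$ for $p\ne p'$.
- $\alpha$ and $\gamma$ are Lipschitz on bounded subsets of $\bar\Omega_T\times\mathbb R\times\mathbb R^d$, and $\alpha$ has continuous derivatives in $(x,u,p)$.
- $\Omega$ is bounded and open with $C^2$ boundary, and $u_0\in C^{2+\xi}(\bar\Omega)$ for some $\xi>0$.
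- The functions $f^n\in C^{1,2}(\bar\Omega_T)$ are bounded in $L^2(\Omega_T)$, and $J(f^n)\to0$.

Put $V=L^2(0,T;H_0^1(\Omega))$. We call $u\in L^2(\Omega_T)$ a *local solution* if $\nabla u\in L^2((0,T)\times\Omega')$ for every $\Omega'\Subset\Omega$ and

$$
\iint_{\Omega_T}\big(-u\,\partial_t\phi+\alpha[u]\cdot\nabla\phi+\gamma[u]\phi\big)=\int_\Omega u_0\,\phi(0,\cdot)\qquad\text{for all }\phi\in C_c^\infty([0,T)\times\Omega). \tag{2.1}
$$

A *weak solution* is a local solution that belongs to $V\cap L^\infty(\Omega_T)$.

**Theorem 2.2.** *Assume Condition 2.1.*

1. *The sequence $(f^n)$ is relatively compact in $L^\rho(\Omega_T)$ for every $1\le\rho<2$, and each limit point is a local solution.*
2. *Suppose also that one of the following holds:*
$$
\text{(B1)}\ \ \sup_{\partial\Omega_T}|f^n|\to0,\qquad\qquad\text{(B2)}\ \ \alpha(t,x,u,p)=A(t,x)p .
$$
*Then each limit point is a weak solution, so a weak solution $u$ exists. If it is unique, then $f^n\to u$ in $L^\rho(\Omega_T)$ for every $\rho<2$.*
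3. *If $(f^n)$ is uniformly bounded and equicontinuous, then (B1) holds and $(f^n)$ is relatively compact in $C(\bar\Omega_T)$. If the weak solution $u$ is unique, then $f^n\to u$ uniformly.*

Hypothesis (B1) is automatic when the boundary condition is built into the network. Uniqueness holds for nondegenerate equations that have a solution with bounded gradient.

**Proposition 2.3.** *Let the coefficients and data satisfy Condition 2.1, and let $\partial_p\alpha$ be positive definite, uniformly on bounded sets. If some weak solution has a bounded gradient, then it is the only weak solution.*

**Corollary 2.4 (Semilinear case).** *Assume Condition 2.1 and (B2), and let $u_0=0$ on $\partial\Omega$. Then (a), (b) and (c) hold.*

These results are proved in Appendix A.

**Remark 2.5.** The requirement $u_0|_{\partial\Omega}=0$ is absent from [18], but (a) needs it. Consider the heat equation on an interval with $u_0=1$. Solutions whose initial data lie in $C_c^\infty(\Omega)$ and tend to $1$ in $L^2$ satisfy Condition 2.1. Yet no solution of (1.1) is continuous on $\bar\Omega_T$.

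## 3. Counterexamples to the Original Statement

Both examples have smooth coefficients, are uniformly parabolic, and have smooth initial data vanishing on $\partial\Omega$. In both, the $f^n$ can be taken to be networks with one hidden layer and any bounded, nonconstant $C^2$ activation function. The constructions are in Appendix B.

**Proposition 3.1 (The $L^2$ boundary penalty is too weak).** *There is an equation $\partial_tu=\operatorname{div}\alpha(\nabla u)$ in a smooth planar domain, with $u_0=0$, whose only weak solution is $u=0$, and there is a sequence satisfying Condition 2.1 with $\liminf_n\|f^n\|_{L^1(\Omega_T)}>0$.*

Thus (b) can fail even when (a) holds and the solution is classical.

**Proposition 3.2 (Uniqueness can fail).** *There is a problem satisfying Condition 2.1, with $\Omega=(-\pi,\pi)$ and $u_0=\sin x$, that has two distinct solutions in the class described in (a). The sequence $(f^n)$ can be chosen uniformly bounded and equicontinuous, with both solutions as limit points.*

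Thus (a) and (c) can fail as well.

## 4. Conclusion

Under Condition 2.1, a vanishing DGM loss enforces the equation and the initial condition in the limit. It also enforces the boundary condition when the principal part is linear. When the principal part is nonlinear, the $L^2$ boundary penalty may fail to do so, while a uniform penalty always suffices. It would be useful to determine, in terms of the ellipticity constants, which $L^s$ boundary penalties are enough.

## Appendix A. Proofs of the convergence results

We write $\int$ for integration over $\Omega$, $\iint$ for integration over $\Omega_T$, and $h^n=\mathcal G[f^n]$. We repeatedly use the following consequence of Egorov's theorem and Hölder's inequality.

**(F)** On a set of finite measure, a sequence that converges a.e. and is bounded in $L^b$ converges in $L^a$ for $1\le a<b$.

### Proof of Theorem 2.2

**Step 1. The energy inequality.** Let $\Omega^r=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>r\}$. Since $\partial\Omega$ is $C^2$, for small $r_0>0$ the distance function is $C^2$ on $\bar\Omega\setminus\Omega^{2r_0}$, and the sets $\Omega^r$, $0\le r\le r_0$, are uniformly bi-Lipschitz images of $\Omega$. The Gagliardo–Nirenberg inequality therefore holds on all of them with one constant:

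$$
\|v\|_{L^q}\le C\|v\|_{H^1}^{d/(d+2)}\|v\|_{L^2}^{2/(d+2)},\qquad q=2+\tfrac4d. \tag{A.1}
$$

Let $\sigma\in C^2(\bar\Omega)$ be a nondecreasing function of the distance that equals the distance near $\partial\Omega$ and is constant on $\Omega^{r_0}$. A *weight* $\omega$ is a smooth nondecreasing function of $\sigma$ with values in $[0,1]$.

For each $\delta>0$ there is $\Lambda_\delta\in L^1(0,T)$ such that, for all weights $\omega$ and all $v\in H^1(\Omega)$,

$$
\int\omega\lambda^2v^2\le\delta\int\omega|\nabla v|^2+\Lambda_\delta(t)\int\omega v^2. \tag{A.2}
$$

Indeed, the unweighted inequality on $\Omega^r$ follows from $\int_{\Omega^r}\lambda^2v^2\le\|\lambda\|_{L^{d+2}}^2\|v\|_{L^q}^2$, (A.1) and Young's inequality, with $\Lambda_\delta=C_\delta(1+\int\lambda^{d+2})$. Every nonempty set $\{\omega>s\}$ is one of the $\Omega^r$, so integrating over $s\in(0,1)$ gives (A.2).

For $k\ge0$ let $G_k(s)=\operatorname{sgn}(s)(|s|-k)_+$ and $v=G_k(f^n)$. Then, almost everywhere,

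$$
\alpha[f^n]\cdot\nabla v\ge\nu|\nabla v|^2,\qquad 2|\gamma[f^n]v|\le\tfrac\nu2|\nabla v|^2+\tfrac2\nu\lambda^2v^2 .
$$

Suppose that $\omega v=0$ on $\partial\Omega_T$. Multiply $\mathcal G[f^n]=h^n$ by $2\omega v$, integrate by parts, and use (A.2) with $\delta=\nu^2/4$. This gives

$$
\frac{d}{dt}\int\omega v^2+\nu\int\omega|\nabla v|^2\le\Lambda(t)\int\omega v^2+\int|h^n|^2-2\int v\,\alpha[f^n]\cdot\nabla\omega, \tag{A.3}
$$

where $\Lambda\in L^1(0,T)$ does not depend on $n$, $k$ or $\omega$.

**Step 2. Compactness.** Take $k=0$ and $\omega=\zeta^2$, where $\zeta$ is a compactly supported weight. The last term of (A.3) is at most

$$
\frac\nu2\int\omega|\nabla f^n|^2+C_\zeta\int(\kappa^2+|f^n|^2).
$$

By Gronwall's inequality, $(f^n)$ is bounded in $L^\infty_tL^2_x\cap L^2_tH^1_x$ on each cylinder $Q=(0,T)\times\Omega^r$ with $0<r\le r_0$. By (A.1) it is bounded in $L^q(Q)$. Also, $\alpha[f^n]$ and $\gamma[f^n]/\lambda$ are bounded in $L^2(Q)$. Hence $\gamma[f^n]$ is bounded in $L^{q/(q-1)}(Q)$.

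Mollify $f^n$ in $x$ at a scale $\varepsilon<r/2$. The result is within $C\varepsilon$ of $f^n$ in $L^1(Q)$, uniformly in $n$. For fixed $\varepsilon$ the mollified sequence is bounded in $W^{1,1}(Q)$, because

$$
\partial_tf^n=\operatorname{div}\alpha[f^n]-\gamma[f^n]+h^n
$$

and the divergence falls on the mollifier. By Rellich's theorem, $(f^n)$ is totally bounded in $L^1(Q)$.

Every subsequence therefore has a further subsequence converging a.e. in $\Omega_T$ to some $u\in L^2(\Omega_T)$. By (F), it converges in $L^\rho(\Omega_T)$ for $\rho<2$ and in $L^a(Q)$ for $a<q$. Since $\lambda\in L^{d+2+\eta}$, along this subsequence

$$
(1+\lambda)(f^n-u)\to0\quad\text{and}\quad\nabla f^n\rightharpoonup\nabla u\qquad\text{in }L^2(Q). \tag{A.4}
$$

**Step 3. The limit solves the equation.** Fix $\phi$ as in (2.1), and a compactly supported weight $\omega$ equal to $1$ on the support of $\phi$. Choose $r$ with $\operatorname{supp}\omega\subset\Omega^r$. Passing to a subsequence, assume that $\alpha[f^n]\rightharpoonup\bar\alpha$ in $L^2(Q)$ and that $\iint\omega\,\alpha[f^n]\cdot\nabla f^n\to E$.

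Put $w=f^n-f^m$. Subtract the equations for $f^n$ and $f^m$, multiply by $\omega w$, and integrate by parts. The bounds of Step 2 give

$$
\iint\omega\,(\alpha[f^n]-\alpha[f^m])\cdot(\nabla f^n-\nabla f^m)\le\frac12\int w(0,\cdot)^2+C\|(1+\lambda)w\|_{L^2(Q)} .
$$

By (A.4), the right side tends to zero as $n,m\to\infty$. Expand the left side, let $m\to\infty$, and then let $n\to\infty$. We obtain $2E-2\iint\omega\,\bar\alpha\cdot\nabla u\le0$.

Suppressing $(t,x)$, define

$$
D_n=\big(\alpha(f^n,\nabla f^n)-\alpha(f^n,\nabla u)\big)\cdot(\nabla f^n-\nabla u)\ge0 .
$$

By dominated convergence, $\alpha(f^n,\nabla u)\to\alpha[u]$ in $L^2(Q)$. Hence

$$
\iint\omega D_n\to E-\iint\omega\,\bar\alpha\cdot\nabla u\le0 .
$$

So $D_n\to0$ a.e. on $\{\omega>0\}$, along a subsequence.

At any point where $D_n\to0$ and $f^n\to u$, we also have $\nabla f^n\to\nabla u$. Otherwise, along a subsequence, $\nabla f^n-\nabla u=s_ne_n$ with $s_n\ge\delta>0$ and unit vectors $e_n\to e$. Monotonicity then gives

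$$
D_n\ge\delta\big(\alpha(f^n,\nabla u+\delta e_n)-\alpha(f^n,\nabla u)\big)\cdot e_n\to\delta\big(\alpha(u,\nabla u+\delta e)-\alpha(u,\nabla u)\big)\cdot e>0,
$$

which is a contradiction.

By (F), $\alpha[f^n]\to\alpha[u]$ and $\gamma[f^n]\to\gamma[u]$ in $L^1$ on the support of $\phi$. Multiplying $\mathcal G[f^n]=h^n$ by $\phi$, integrating by parts and letting $n\to\infty$ gives (2.1). This proves part 1.

**Step 4. The boundary condition.** It suffices to show that

$$
G_k(u)\in V\quad\text{and}\quad\|G_k(u)\|_V\le C\|G_k(u_0)\|_{L^2(\Omega)}\qquad\text{for all }k>0, \tag{A.5}
$$

with $C$ independent of $k$. Letting $k\to0$ then gives $u\in V$, and taking $k>\sup|u_0|$ gives $|u|\le k$.

Under (B1), $G_k(f^n)$ vanishes on $\partial\Omega_T$ for large $n$. Take $\omega=1$ in (A.3), apply Gronwall's inequality, and pass to the weak limit in $V$. This is (A.5).

Under (B2), the matrix $A$ is Lipschitz and $Ap\cdot p\ge\nu|p|^2$. Take $\omega=1-e^{-\sigma/\varepsilon}$. For small $\varepsilon$,

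$$
\operatorname{div}(A^\top\nabla\omega)\le e^{-\sigma/\varepsilon}\Big(\frac C\varepsilon-\frac{\nu|\nabla\sigma|^2}{\varepsilon^2}\Big)\le\omega-\frac\nu2|\nabla\omega|^2 .
$$

The second inequality holds near $\partial\Omega$ because $|\nabla\sigma|=1$ there. It holds elsewhere because $\sigma$ is bounded below, so that $\varepsilon^{-2}e^{-\sigma/\varepsilon}\to0$ uniformly.

The last term of (A.3) equals $-\int\nabla(v^2)\cdot A^\top\nabla\omega$. After integration by parts it is at most

$$
\int\omega v^2-\frac\nu2\int v^2|\nabla\omega|^2+\frac C\varepsilon\int_{\partial\Omega}|f^n|^2 .
$$

Since $|\nabla(\omega v)|^2\le2\omega|\nabla v|^2+2v^2|\nabla\omega|^2$, Gronwall's inequality gives

$$
\|\omega\,G_k(f^n)\|_V^2\le C\|G_k(f^n(0,\cdot))\|_{L^2(\Omega)}^2+C\varepsilon^{-1}J(f^n),
$$

with $C$ independent of $n$, $k$ and $\varepsilon$. Taking weak limits, first as $n\to\infty$ and then as $\varepsilon\to0$, gives (A.5).

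If the weak solution is unique, the relatively compact sequence $(f^n)$ has only one limit point, so it converges. This proves part 2.

**Step 5. Uniform convergence.** In the setting of part 3, the Arzelà–Ascoli theorem gives relative compactness in $C(\bar\Omega_T)$. Every uniform limit point vanishes on $\partial\Omega_T$, because $\|f^n\|_{L^2(\partial\Omega_T)}\to0$. Hence (B1) holds, and part 2 identifies the limit points. ∎

### Proof of Proposition 2.3

Let $u$ and $v$ be weak solutions with $|u|,|v|,|\nabla u|\le M$, and put $w=v-u$. There is $c>0$ such that

$$
(\alpha(s,p)-\alpha(s,p'))\cdot(p-p')\ge c|p-p'|^2\qquad\text{for }|s|,|p'|\le M\text{ and all }p.
$$

For $p$ in a bounded set, this follows from the hypothesis on $\partial_p\alpha$. For large $p$, it follows from coercivity and monotonicity, since

$$
2\alpha(s,p)\cdot(p-p')=\alpha(s,p)\cdot p+\alpha(s,p)\cdot(p-2p')\ge\nu|p|^2+\alpha(s,2p')\cdot(p-2p').
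$$

We also have

$$
|\alpha(v,\nabla u)-\alpha[u]|\le C|w|,\qquad|\gamma[v]-\gamma[u]|\le C|w|+C(1+\lambda)|\nabla w| .
$$

For the second bound, use the Lipschitz property where $|\nabla v|\le2M$. Elsewhere, use $\lambda(|\nabla v|+M)\le3\lambda|\nabla w|$.

The function $w\in V\cap L^\infty$ has zero initial value and $\partial_tw\in V'+L^1$. By the usual Steklov averaging, it may be used to test the difference of the two equations. With Young's inequality and (A.2), this gives

$$
\int w(t,\cdot)^2\le\int_0^t\tilde\Lambda(s)\int w(s,\cdot)^2\,ds
$$

for some $\tilde\Lambda\in L^1(0,T)$. Hence $w=0$. ∎

### Proof of Corollary 2.4

We use a linear regularity result [7, Theorem IV.9.1 and Lemma II.3.3]. Let $\partial\Omega\in C^2$, and let $(a_{ij})$ be continuous and positive definite on $\bar\Omega_T$. Let $b\in L^s(\Omega_T)$ with $s>d+2$, and let $u_0\in C^2(\bar\Omega)$ vanish on $\partial\Omega$. Then the equation $\partial_tz-\sum a_{ij}\partial_{ij}z+b\cdot\nabla z=0$ has a solution with initial value $u_0$ and zero boundary values, such that $\partial_tz,\nabla^2z\in L^s(\Omega_T)$ and $z,\nabla z$ are Hölder continuous on $\bar\Omega_T$.

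Theorem 2.2 provides a weak solution $u$. Write $\gamma[u]=b\cdot\nabla u$ with $|b|\le\lambda$. Since $A$ is Lipschitz, the quoted result applies to

$$
\partial_tz-\operatorname{div}(A\nabla z)+b\cdot\nabla z=0 .
$$

The difference $z-u$ solves this equation with zero data. Testing with $z-u$ and using (A.2) and Gronwall's inequality gives $z=u$. Thus $u$ has the regularity in (a), and its gradient is bounded. Proposition 2.3 gives uniqueness, and Theorem 2.2 gives (b) and (c). ∎

## Appendix B. Construction of the counterexamples

It suffices to construct $f^n\in C^\infty(\bar\Omega_T)$. Indeed, by [6, Theorem 3], networks with one hidden layer and a bounded, nonconstant $C^2$ activation approximate any smooth function in the $C^2$ norm on compact sets. The loss $J$ is continuous in that norm.

### Proof of Proposition 3.1

**The equation.** Let $e=(0,1)$ and $M_\pm(z)=z\pm\frac12|z|e$ for $z\in\mathbb R^2$. The map $M_+$ is the identity plus a contraction, so it is bijective. Set $a=M_-\circ M_+^{-1}$, which is positively homogeneous of degree one.

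For $p=M_+(z)$ and $p'=M_+(z')$ we have $|a(p)-a(p')|\le3|p-p'|$ and

$$
(a(p)-a(p'))\cdot(p-p')=|z-z'|^2-\tfrac14(|z|-|z'|)^2\ge\tfrac13|p-p'|^2 .
$$

Let $\alpha$ be a mollification of $a$, minus its value at $0$. Then $\alpha$ is smooth and obeys the same two inequalities. Also $\alpha(0)=0$, and $\alpha-a$ is bounded.

Take $\gamma=0$ and $u_0=0$. Let $\Omega\subset\{x_2>0\}$ be a smooth bounded domain containing the upper half of the unit disc. These data satisfy Condition 2.1. By Proposition 2.3, the only weak solution is $0$.

**A singular solution.** Define

$$
U(x)=x_2|x|^{-4/3},\qquad z(x)=\tfrac23|x|^{-4/3}\Big(e-\frac{2x_2\,x}{|x|^2}\Big).
$$

Then $|z|=\frac23|x|^{-4/3}$ and $\nabla U=M_+(z)$. Consequently, for $x\neq0$,

$$
a(\nabla U)=\tfrac13|x|^{-4/3}e-\tfrac43x_2|x|^{-10/3}x,\qquad\operatorname{div}a(\nabla U)=\big(-\tfrac49+\tfrac49\big)x_2|x|^{-10/3}=0 .
$$

Moreover, $|U|\le|x|^{-1/3}$ and $\frac13|x|^{-4/3}\le|\nabla U|\le|x|^{-4/3}$. So $U$ is square integrable near the origin, while $\nabla U$ is not.

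**The sequence.** Let $\phi(t,x)=\phi_1(t)\phi_2(x)$ with nonnegative factors. Here $0\ne\phi_1\in C_c^\infty(0,T)$, and $\phi_2\in C_c^\infty(\{|x|<1\})$ equals $1$ near $0$. Put $U_\varepsilon(x)=U(x+\varepsilon e)$ and $W_\varepsilon=\phi U_\varepsilon$.

We use classical solvability [7, Theorems V.6.1 and IV.5.2]. Suppose $\alpha(p)$ is smooth, with bounded and uniformly positive definite derivative. Then, on a smooth bounded domain, smooth Dirichlet data vanishing near $t=0$ give a solution of $\partial_tf=\operatorname{div}\alpha(\nabla f)$ in $C^\infty(\bar\Omega_T)$ with zero initial value.

Let $f_\varepsilon$ be this solution for the boundary data $W_\varepsilon$. Only the boundary term contributes to its loss, and

$$
J(f_\varepsilon)\le C\int_{\mathbb R}\frac{\varepsilon^2\,dx_1}{(x_1^2+\varepsilon^2)^{4/3}}=C'\varepsilon^{1/3}\to0 .
$$

By homogeneity, $\alpha(\nabla W_\varepsilon)=\phi\,a(\nabla U_\varepsilon)+R_\varepsilon$ with $|R_\varepsilon|\le C(1+|U_\varepsilon|)$. Therefore

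$$
\mathcal G[W_\varepsilon]=U_\varepsilon\,\partial_t\phi-\nabla\phi\cdot a(\nabla U_\varepsilon)-\operatorname{div}R_\varepsilon .
$$

This is bounded in $V'$ uniformly in $\varepsilon$, because $|U_\varepsilon|\le|x|^{-1/3}$ in $\Omega$ and $\nabla\phi$ vanishes near $x=0$.

Subtract the equations for $f_\varepsilon$ and $W_\varepsilon$, and test with $f_\varepsilon-W_\varepsilon$. Strong monotonicity gives $\|f_\varepsilon-W_\varepsilon\|_V\le C$. In particular $(f_\varepsilon)$ is bounded in $L^2(\Omega_T)$, so $f^n=f_{1/n}$ satisfies Condition 2.1.

Suppose a subsequence of $(f^n)$ tended to $0$ in $L^1$. Then $W_{1/n}-f^n$ would tend to $\phi U$ along it, while staying bounded in $V$. This would give $\phi U\in V$, which is false. ∎

### Proof of Proposition 3.2

The Lipschitz hypothesis in Condition 2.1 gives no uniform control as $|p|\to\infty$. We make the gradient blow up at one point and let a second solution branch off there.

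**The first solution.** Take $T=2$, and put $\tau=t-1$ and $r=(\tau^2+x^4)^{1/4}$. Let $P$ be the point $(t,x)=(1,0)$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. For small $\delta>0$ define

$$
\ell=(1-\chi(r))\log\tfrac1r,\qquad\Psi=(2\tau+\tfrac12x^2)\ell,\qquad u_1=e^{-t}\sin x+\delta\Psi_x .
$$

Put $y=\partial_xu_1$ and $K=\delta(\Psi_t-\Psi_{xx})$. Then $\partial_tu_1=\partial_x(y+K)$ away from $P$.

Since $|\partial_t^i\partial_x^j\ell|\le C_{ij}r^{-2i-j}$ for $i+j\ge1$, we have

$$
K=\delta\ell+O(\delta),\qquad y=e^{-t}\cos x+\delta\ell+O(\delta).
$$

On $N=\{0<r\le\frac12\}$ we have $e^{-t}\cos x\ge\frac14$. For small $\delta$ it follows that $y\ge\frac15+\delta\ell$ and $-C\delta\le K/y\le1$ on $N$. Define

$$
\alpha(t,x,p)=p+K\chi(p/y)\ \text{ on }N,\qquad\alpha(t,x,p)=p\ \text{ elsewhere}.
$$

Because $y\to\infty$ at $P$, the extra term vanishes near $P$ when $p$ stays bounded. So $\alpha$ is smooth. Also $\alpha(t,x,0)=0$, and $\frac12\le\partial_p\alpha\le C$ for small $\delta$.

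**The second solution.** Let $B\subset N$ be the open disc of radius $\frac1{10}$ centered at $(t,x)=(\frac{11}{10},0)$. Choose a smooth $S\ge0$ that is positive exactly on $B$. Let $w$ solve $\partial_tw-\partial_x^2w=S$ with zero initial and boundary values.

Then $w$ is smooth, vanishes for $t\le1$, and is positive in $\Omega$ for $t>1$. Scale $S$ so that $|\partial_xw|\le\frac1{10}$. Set $u_2=u_1+w$ and

$$
\gamma(t,x,s,p)=-S\,\chi\Big(\frac{s-u_1}{w}\Big)\chi\Big(\frac py\Big)\ \text{ on }B,\qquad\gamma=0\ \text{ elsewhere}.
$$

We have $w>0$ on $\bar B\setminus\{P\}$, and $\gamma$ vanishes near $P$ when $p$ stays bounded. So $\gamma$ is smooth. Since $\chi(s)\le4|s|$ and $y\ge\frac15$ on $B$, we also have $|\gamma|\le C|p|$.

On $N$ we have $\partial_xu_i\ge y/2$, and so $\alpha[u_i]=\partial_xu_i+K$ for $i=1,2$. Moreover, $\gamma[u_1]=0$ and $\gamma[u_2]=-S$. Hence $\mathcal G[u_1]=\mathcal G[u_2]=0$ away from $P$. Both functions have initial value $\sin x$ and zero boundary values, and

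$$
|u_i|\le Cr^{3/4},\qquad|\partial_xu_i|\le Cr^{-1/4},\qquad|\partial_tu_i|+|\partial_x^2u_i|\le Cr^{-5/4}. \tag{B.1}
$$

The set $\{r<s\}$ has measure $Cs^3$, so $r^{-5/4}\in L^2(\Omega_T)$. The bounds (B.1) also give Hölder continuity, with exponent $\frac34$ in $x$ and $\frac38$ in $t$. Thus $u_1\neq u_2$ are weak solutions in the class described in (a).

**The sequence.** The functions $f_i^n=\chi(nr)u_i$ are smooth and have the exact initial and boundary values. They converge uniformly to $u_i$ and satisfy (B.1) uniformly in $n$. For all $p$,

$$
|\partial_x\alpha(t,x,p)|\le C(|K_x|+|y_x|)\le Cr^{-5/4}.
$$

Hence $|\mathcal G[f_i^n]|\le Cr^{-5/4}\mathbf 1_{\{r\le1/n\}}$, and so $J(f_i^n)\to0$. The alternating sequence $f_1^1,f_2^1,f_1^2,f_2^2,\dots$ is uniformly bounded and equicontinuous, and it has both $u_1$ and $u_2$ as limit points. ∎

## References

The standard facts about Sobolev spaces and the distance function used above can be found in [5] and [7, Chapter II].

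[1] F. M. Bersetche and J. P. Borthagaray, A deep first-order system least squares method for solving elliptic PDEs, arXiv:2204.07227.

[2] L. Boccardo, A. Dall'Aglio, T. Gallouët and L. Orsina, Nonlinear parabolic equations with measure data, *J. Funct. Anal.* 147 (1997), 237–258.

[3] J. Chabrowski, *The Dirichlet Problem with $L^2$-Boundary Data for Elliptic Linear Equations*, Lecture Notes in Math. 1482, Springer, 1991.

[4] W. Hofgard, J. Sun and A. Cohen, Convergence of the Deep Galerkin Method for finite state mean field control problems, arXiv:2405.13346.

[5] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[6] K. Hornik, Approximation capabilities of multilayer feedforward networks, *Neural Networks* 4 (1991), 251–257.

[7] O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*, Amer. Math. Soc., 1968.

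[8] J. Leray and J.-L. Lions, Quelques résultats de Višik sur les problèmes elliptiques non linéaires par les méthodes de Minty–Browder, *Bull. Soc. Math. France* 93 (1965), 97–107.

[9] J. Li, J. Yue, W. Zhang and W. Duan, The deep learning Galerkin method for the general Stokes equations, arXiv:2009.11701.

[10] J. G. Llorente, J. J. Manfredi, W. C. Troy and J.-M. Wu, On $p$-harmonic measures in half spaces, arXiv:1807.10367.

[11] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962), 341–346.

[12] S. Mishra and R. Molinaro, Estimates on the generalization error of physics-informed neural networks for approximating PDEs, *IMA J. Numer. Anal.* 43 (2023), 1–43.

[13] J. Müller and M. Zeinhofer, Notes on exact boundary values in residual minimisation, *Proc. Mach. Learn. Res.* 190 (2022), 231–240.

[14] M. M. Porzio, Existence of solutions for some "noncoercive" parabolic equations, *Discrete Contin. Dyn. Syst.* 5 (1999), 553–568.

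[15] J. Serrin, Pathological solutions of elliptic differential equations, *Ann. Scuola Norm. Sup. Pisa* 18 (1964), 385–387.

[16] Y. Shin, Z. Zhang and G. E. Karniadakis, Error estimates of residual minimization using neural networks for linear PDEs, arXiv:2010.08019.

[17] J. Simon, Compact sets in the space $L^p(0,T;B)$, *Ann. Mat. Pura Appl.* 146 (1987), 65–96.

[18] J. Sirignano and K. Spiliopoulos, DGM: A deep learning algorithm for solving partial differential equations, *J. Comput. Phys.* 375 (2018), 1339–1364; arXiv:1708.07469.

[19] J. Sirignano, K. Spiliopoulos and S. Cohen, Global convergence of DGM and PINN algorithms for solving nonlinear PDEs, arXiv:2607.24726.

[20] G. Stampacchia, Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus, *Ann. Inst. Fourier* 15 (1965), 189–257.
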